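# Event-triggered distributed optimization on switching balanced digraphs with time-varying delays: The worst-case delay margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Zhu and Pu studied an event-triggered proportional-integral optimization protocol on a fixed undirected graph with one constant delay. We extend it to switching, weight-balanced, uniformly jointly connected digraphs with bounded, link-dependent, time-varying delays. As in their model, a sender uses the same delayed sample as its receiver. For continuously differentiable, strongly convex costs, one explicit scalar inequality per agent guarantees convergence and excludes Zeno behavior. Convergence is exponential if the gradients are Lipschitz near the optimum. Let $m$ be the gradient gain times the convexity modulus, and let $d$ bound the weighted degrees. With a purely time-dependent triggering threshold and $m\le1$, the worst-case delay margin over all such networks is exactly $\frac m{2d}+1-\frac1m$ whenever this number is positive. When it is negative, the protocol can diverge without delay. Divergence beyond the margin occurs even on switching graphs that are always undirected and connected. For $m>1$, the margin equals $\frac{m+d}{d(1+d)}$ up to absolute constant factors.

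**Keywords:** multi-agent systems; event-triggered; distributed optimization; time-varying delay; switching topology

## 1. Introduction

In a distributed optimization problem (DOP), the members of a multi-agent system (MAS) minimize a sum of private cost functions by exchanging data with their neighbors. Proportional-integral (PI) protocols [1, 2] solve this problem in continuous time with constant gains. A survey is given in [3].

Event-triggered control lets an agent transmit only when its last message has become inaccurate. In [2], such a mechanism was designed for the PI protocol. In [4, 5], input-feedforward passivity was used to treat jointly connected balanced digraphs, with continuous and event-triggered communication, respectively. This method compares the passivity shortage of an agent with the reciprocal of twice its degree, as in the synchronization criterion of [6].

Time delay makes the problem harder. In [7], linear matrix inequalities (LMIs) were derived for time-varying delays on a fixed graph, and in [8] disturbances were included. In [9], delays and switching were treated for a zero-gradient-sum algorithm, which uses Hessians. These conditions are only sufficient. The scattering-based algorithms of [10, 11] tolerate all constant delays, on a fixed undirected graph with continuous communication. Tang, Zhu and Pu [12] combined the PI protocol with event triggering and delay. Their theorem asserts asymptotic convergence under an LMI, for a fixed undirected graph, one constant delay, and strongly convex costs with Lipschitz gradients.

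This article determines how much delay that protocol tolerates when the costs are strongly convex and the network is balanced, uniformly jointly connected and of bounded degree. The contributions are as follows.

- Theorem 1 replaces the LMI by a local scalar condition. It allows switching digraphs and bounded link delays that vary arbitrarily fast. The condition contains no Lipschitz constant, graph eigenvalue or network size.
- Theorem 2 constructs divergent networks, for a purely time-dependent triggering threshold. In particular, switching undirected graphs can reproduce the instability of a directed ring.
- Corollary 1 gives the worst-case delay margin for that threshold. It is exact when the gradient gain times the convexity modulus is at most one, and within absolute constant factors otherwise.

To our knowledge, matching bounds were not available for this class of networks and delays. The proof follows the passivity scheme of [4–6], with filtered monotonicity inequalities of Zames–Falb type [13]. The additional ingredients are a sharp passivity estimate for nonlinear agents, a network inequality for link-dependent samples, and the divergent examples.

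Section 2 states the problem and Section 3 contains the results. Section 4 evaluates them on an example, and Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, $a\cdot b$ is the inner product, and $\mathrm i=\sqrt{-1}$. Unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm on the interval $[s,T]$ under discussion. $F^*$ is the convex conjugate of $F$. Differential relations hold almost everywhere.

## 2. Preliminaries

### 2.1. Graph theory

The network has agents $1,\dots,N$ and measurable weights $a_{ij}(t)\ge0$, with $a_{ii}=0$. Agent $i$ uses data from agent $j$ at time $t$ if $a_{ij}(t)>0$. The graph is *balanced* if
$$D_i(t):=\sum_j a_{ij}(t)=\sum_l a_{li}(t)\quad\text{for all } i,t.$$
It is *uniformly jointly connected* if there are $T_0,a_0>0$ such that, for every $t\ge0$, the pairs $\{i,j\}$ with $\int_t^{t+T_0}(a_{ij}+a_{ji})\ge a_0$ form a connected graph.

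### 2.2. Problem formulation

The agents have dynamics $\dot x_i=u_i\in\mathbb R^n$ and seek the solution $x^*$ of
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x).\tag{2.1}$$

**Definition 1:** A protocol solves DOP (2.1) if $x_i(t)\to x^*$ for every $i$.

**Assumption 1:** The graph is balanced and uniformly jointly connected, and $D_i(t)\le d_i$ for constants $d_i>0$.

**Assumption 2:** Each $f_i$ is continuously differentiable and $\omega_i$-strongly convex, with $\omega_i>0$.

**Assumption 3:** The delay from $j$ to $i$ is a measurable function with $0\le\tau_{ij}(t)\le\tau_j$.

**Remark 1:** We use the following standard facts [14]. Let $F$ be continuously differentiable and $m$-strongly convex, with $F(0)=0$ and $\nabla F(0)=0$. Then $0\le F^*(u)\le|u|^2/(2m)$, and $F^*(u)\to\infty$ as $|u|\to\infty$. Moreover, $\nabla F^*=(\nabla F)^{-1}$, and
$$(\nabla F^*(u)-\nabla F^*(u'))\cdot(u-u')\ge m|\nabla F^*(u)-\nabla F^*(u')|^2.\tag{2.2}$$

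## 3. Main results

Agent $i$ broadcasts at times $0=t_0^i<t_1^i<\cdots$. Put $\hat x_i(t)=x_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$, and $\hat x_i(t)=x_i(0)$ for $t<0$. The sample in use on the link from $j$ to $i$ is $\sigma_{ij}(t)=\hat x_j(t-\tau_{ij}(t))$. The protocol is
$$\begin{cases}u_i=-y_i-\mu\nabla f_i(x_i)-v_i,\\ \dot v_i=y_i,\end{cases}\qquad y_i=\sum_l a_{li}\sigma_{li}-\sum_j a_{ij}\sigma_{ij},\tag{3.1}$$
where $\mu>0$. Throughout, $\sum_i v_i(0)=0$. The triggering rule is
$$t_{k+1}^i=\inf\{t>t_k^i:\ |x_i(t_k^i)-x_i(t)|^2\ge\kappa_{1i}|y_i(t)|^2+\kappa_2e^{-\gamma t}\},\tag{3.2}$$
with $\kappa_{1i}\ge0$ and $\kappa_2,\gamma>0$. The measurement error is $e_i=\hat x_i-x_i$.

**Remark 2:** With one common delay $\tau$, we have $y_i(t)=\sum_j a_{ij}(t)(\hat x_i(t-\tau)-\hat x_j(t-\tau))$. On a fixed undirected graph, this is the protocol analyzed in [12, Eq (3.4)]. As there, a sender uses the same delayed sample as its receiver, so it must know which sample is in use. The relative threshold in (3.2) uses the delayed signal $y_i$, whereas [12] uses its undelayed counterpart.

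**Definition 2:** Zeno behavior means that infinitely many broadcasts occur in a bounded time interval.

The first two lemmas concern a single agent
$$\dot x=-\nabla F(x)-v-y,\qquad\dot v=y,\qquad t\in[s,T],\tag{3.3}$$
where $F$ is as in Remark 1 and $y\in L^2$.

**Lemma 1:** Let $0<\theta<\min\{m,1\}$ and $E=|x(s)|^2+|v(s)|^2+F(x(s))$. There is $C=C(m,\theta)$ such that
$$\|\dot x\|^2\le\frac{\|y\|^2}{\theta^2}+CE,\tag{3.4}$$
$$F^*(-v(T))+\int_s^T x\cdot y\le\frac{1-\theta}{\theta^2}\|y\|^2+CE.\tag{3.5}$$

**Proof:** Continue (3.3) with $y=0$ after $T$. In this proof, norms are taken on $[s,\infty)$. Put $\Phi=F-\frac\theta2|\cdot|^2$ and $h=\nabla\Phi(x)$. The function $\Phi$ is strongly convex and $x=\nabla\Phi^*(h)$, so
$$(x-\nabla\Phi^*(\zeta))\cdot(h-\zeta)\ge0\quad\text{for every }\zeta.\tag{3.6}$$

Let $\dot\zeta=\theta(h-\zeta)$ with $\zeta(s)=-v(s)-\theta x(s)$. Put $g=h-\zeta$ and $p=\theta x+v+\zeta$. Then
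$$\dot x+g=-(y+p),\qquad\dot p=-\theta p+(1-\theta)y,\qquad p(s)=0.$$
Young's convolution inequality gives $\|p\|\le\frac{1-\theta}\theta\|y\|$, and hence $\|y+p\|\le\|y\|/\theta$. The function $U=\Phi(x)+\Phi^*(\zeta)-\zeta\cdot x$ is nonnegative, and $U(s)\le CE$. By (3.6),
$$\dot U=g\cdot\dot x-\theta(x-\nabla\Phi^*(\zeta))\cdot g\le g\cdot\dot x.$$
Thus $|\dot x|^2+2\dot U\le|\dot x+g|^2=|y+p|^2$. Integration proves (3.4), with $\|\dot x\|$ taken on all of $[s,\infty)$.

Next, let
$$\dot w=x-w,\quad w(s)=x(s),\qquad\dot\eta=h-\eta,\quad\eta(s)=-v(s)-\theta x(s).$$
The function $q=\dot w+\theta w+\eta+v$ satisfies $\dot q+q=0$ and $q(s)=0$. Hence $q=0$ and $-y=\ddot w+\theta\dot w+\dot\eta$. Define
$$S=\tfrac12|\dot w|^2+w\cdot\dot w+\tfrac\theta2|w|^2+\Phi^*(\eta).$$
Using $x=\dot w+w$ and (3.6), we obtain
$$-x\cdot y\ge\dot S-(1-\theta)|\dot w|^2.\tag{3.7}$$
Since $\ddot w+\dot w=\dot x$ and $\dot w(s)=0$, we have $\|\dot w\|\le\|\dot x\|$.

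After $T$, the state follows a strongly convex gradient flow and tends to $z=\nabla F^*(-v(T))$. Therefore $w\to z$, $\dot w\to0$ and $\eta\to\nabla\Phi(z)$. It follows that
$$S\to\tfrac\theta2|z|^2+\nabla\Phi(z)\cdot z-\Phi(z)=\nabla F(z)\cdot z-F(z)=F^*(-v(T)).$$
Integrating (3.7) over $[s,\infty)$, and using $S(s)\le CE$ and (3.4), proves (3.5). ∎

**Lemma 2:** Let $m\ge1$, $z=\nabla F^*(-v)$ and $\delta=x-z$. Then
$$\frac d{dt}F^*(-v)=-z\cdot y,\qquad|\dot z|\le\frac{|y|}m,\qquad\frac d{dt}|\delta|^2\le\min\Big\{\frac{|y|^2}{2m},\ \frac{|y|^2}m-m|\delta|^2\Big\}.$$

**Proof:** The identity is the chain rule. By (2.2), $z$ is absolutely continuous and $-\dot z\cdot y\ge m|\dot z|^2$. This gives $|\dot z|\le|y|/m$ and $|y+\dot z|\le|y|$. Since $\dot\delta=-(\nabla F(x)-\nabla F(z))-(y+\dot z)$, we obtain
$$\frac d{dt}|\delta|^2\le-2m|\delta|^2+2|\delta||y|.$$
Both remaining bounds follow by completing squares. ∎

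For the network, put $c^i_{jl}=a_{ij}a_{li}/D_i$, with $c^i_{jl}=0$ if $D_i=0$. Define $Q_i\ge0$ by
$$Q_i^2=d_i\sum_{j,l}c^i_{jl}|\sigma_{li}-\sigma_{ij}|^2.$$

**Lemma 3:** Under Assumption 1, $|y_i|\le Q_i$. If vectors $r_i$ and numbers $\varepsilon_i$ satisfy $|\sigma_{li}-x^*-r_i|\le\varepsilon_i$ for all $l\ne i$, then
$$\sum_i r_i\cdot y_i\ge\sum_i\Big(\frac{Q_i^2}{2d_i}-\varepsilon_iQ_i\Big).$$

**Proof:** Balance gives $\sum_{j,l}c^i_{jl}=D_i$ and $y_i=\sum_{j,l}c^i_{jl}(\sigma_{li}-\sigma_{ij})$. By the Cauchy–Schwarz inequality,
$$|y_i|\le\sum_{j,l}c^i_{jl}|\sigma_{li}-\sigma_{ij}|\le Q_i.$$
Write $\tilde\sigma=\sigma-x^*$. Then
$$\begin{aligned}r_i\cdot y_i+\varepsilon_iQ_i&\ge\sum_{j,l}c^i_{jl}\,\tilde\sigma_{li}\cdot(\tilde\sigma_{li}-\tilde\sigma_{ij})\\&=\frac{Q_i^2}{2d_i}+\frac12\sum_l a_{li}|\tilde\sigma_{li}|^2-\frac12\sum_j a_{ij}|\tilde\sigma_{ij}|^2.\end{aligned}$$
The last two terms cancel after summation over $i$. ∎

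Define
$$\Gamma(m,\tau)=\begin{cases}\dfrac{1-m}{m^2}+\dfrac\tau m,&0<m\le1,\\[2mm]\min\Big\{\tau,\ \dfrac{\tau+\sqrt{1+m\tau/2}}m\Big\},&m>1.\end{cases}$$

**Theorem 1:** Let Assumptions 1–3 hold, and suppose that
$$\Gamma(\mu\omega_i,\tau_i)+\sqrt{\kappa_{1i}}<\frac1{2d_i},\qquad i=1,\dots,N.\tag{3.8}$$

(i) Protocol (3.1)–(3.2) solves DOP (2.1) without Zeno behavior.

(ii) Suppose also that each $\nabla f_i$ is Lipschitz near $x^*$. Then there is $\gamma_0>0$, independent of $\gamma$, $\kappa_2$ and the initial state, such that
$$|x_i(t)-x^*|+|v_i(t)+\mu\nabla f_i(x^*)|=O\big(e^{-\min\{\gamma,\gamma_0\}t/2}\big).$$
If $\gamma\le\gamma_0$, the inter-event times of each solution have a positive lower bound.

**Proof:** *Step 1: Setting.* Until the next broadcast in the network, $y$ is a known bounded function of time. The equation for $x_i$ then has a unique solution without finite escape, because $\nabla f_i$ is continuous and monotone. Thus the solution exists on some $[0,T_{\max})$, and $T_{\max}<\infty$ only if broadcasts accumulate.

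Put $m_i=\mu\omega_i$, $\tilde x_i=x_i-x^*$ and $\tilde v_i=v_i+\mu\nabla f_i(x^*)$. The pair $(\tilde x_i,\tilde v_i)$ satisfies (3.3) with
$$F_i(\xi)=\mu[f_i(x^*+\xi)-f_i(x^*)-\nabla f_i(x^*)\cdot\xi].$$
For $t<0$, extend $x,v$ as constants and set $y=0$. Let $\bar\tau=1+\max_i\tau_i$, and define
$$M(s)^2=|\tilde x(s)|^2+|\tilde v(s)|^2+\sum_iF_i(\tilde x_i(s))+\int_{s-\bar\tau}^s(|\dot x|^2+|y|^2),$$
$$R(s)^2=M(s)^2+\kappa_2\int_{s-\bar\tau}^\infty e^{-\gamma t}dt.$$
Fix $0\le s<T<T_{\max}$ and write $R=R(s)$. Constants $C$ are independent of $s,T,\gamma,\kappa_2$ and the solution.

*Step 2: Delayed samples.* The sample $\sigma_{li}(t)$ either was taken during $[t-\tau_i,t]$ or equals $\hat x_i(t-\tau_i)$. In both cases,
$$|\sigma_{li}(t)-x_i(t')|\le|e_i(t-\tau_i)|\quad\text{for some }t'\in[t-\tau_i,t].\tag{3.9}$$
Hence
$$|\sigma_{li}(t)-x_i(t)|\le\varepsilon_i^0(t):=|e_i(t-\tau_i)|+\int_{t-\tau_i}^t|\dot x_i|.$$
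The shift in $e_i$ is constant, so (3.2) gives
$$\|e_i(\cdot-\tau_i)\|\le\sqrt{\kappa_{1i}}\|y_i\|+CR.\tag{3.10}$$
For any fixed $\theta_i\in(0,\min\{m_i,1\})$, inequality (3.4) yields
$$\|\dot x_i\|\le\frac{\|y_i\|}{\theta_i}+CR,\qquad\|\varepsilon_i^0\|\le\Big(\frac{\tau_i}{\theta_i}+\sqrt{\kappa_{1i}}\Big)\|y_i\|+CR.\tag{3.11}$$

*Step 3: Estimates for each agent.* We choose $r_i,\varepsilon_i$ as in Lemma 3, and constants $g_i,g_i'\ge0$ with $g_i+g_i'<1/(2d_i)$, such that
$$F_i^*(-\tilde v_i(T))+\int_s^Tr_i\cdot y_i\le g_i\|y_i\|^2+CR^2,\qquad\|\varepsilon_i\|\le g_i'\|y_i\|+CR.\tag{3.12}$$

Suppose first that $m_i\le1$, or that $m_i>1$ and $\Gamma(m_i,\tau_i)=\tau_i$. Take $r_i=\tilde x_i$ and $\varepsilon_i=\varepsilon_i^0$. By (3.5) and (3.11), we may use
$$g_i=\frac{1-\theta_i}{\theta_i^2},\qquad g_i'=\frac{\tau_i}{\theta_i}+\sqrt{\kappa_{1i}}.$$
By (3.8), their sum is less than $1/(2d_i)$ when $\theta_i$ is close to $\min\{m_i,1\}$.

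Otherwise, use $z_i,\delta_i$ from Lemma 2. Take $r_i=z_i$, which permits $g_i=0$. By (3.9), we may take
$$\varepsilon_i(t)=|e_i(t-\tau_i)|+\int_{t-\tau_i}^t|\dot z_i|+\max_{[t-\tau_i,t]}|\delta_i|.$$
Lemma 2 gives $\|\delta_i\|^2\le\|y_i\|^2/m_i^2+CR^2$ and
$$\max_{[t-\tau_i,t]}|\delta_i|^2\le|\delta_i(t-\tau_i)|^2+\frac1{2m_i}\int_{t-\tau_i}^t|y_i|^2.$$
Also, $|\delta_i|\le|\tilde x_i|+|\tilde v_i|/m_i\le CR$ on $[s-\tau_i,s]$. Together with (3.10) and $|\dot z_i|\le|y_i|/m_i$, this proves (3.12) with
$$g_i'=\sqrt{\kappa_{1i}}+\frac{\tau_i}{m_i}+\sqrt{\frac1{m_i^2}+\frac{\tau_i}{2m_i}}<\frac1{2d_i}.$$

*Step 4: The network estimate.* Sum (3.12) over $i$ and apply Lemma 3:
$$\sum_iF_i^*(-\tilde v_i(T))+\sum_i\Big(\frac1{2d_i}-g_i-g_i'\Big)\|Q_i\|^2\le CR\sum_i\|Q_i\|+CR^2.$$
The coefficients on the left are positive. Absorbing the linear terms and using (3.11), we obtain
$$\sum_iF_i^*(-\tilde v_i(T))+\|Q\|^2+\|y\|^2+\|\dot x\|^2+\|\varepsilon^0\|^2\le CR(s)^2.\tag{3.13}$$

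*Step 5: Exclusion of Zeno behavior.* By (3.2) and the Cauchy–Schwarz inequality,
$$\kappa_2e^{-\gamma t_{k+1}^i}\le(t_{k+1}^i-t_k^i)\int_{t_k^i}^{t_{k+1}^i}|\dot x_i|^2.\tag{3.14}$$
The integral is at most $CR(0)^2$. Broadcasts therefore cannot accumulate, and $T_{\max}=\infty$.

*Step 6: Convergence.* By (3.13) and Remark 1, $v$ is bounded and $y,\dot x\in L^2(0,\infty)$. Strong convexity gives
$$\frac d{dt}|\tilde x_i|^2\le-m_i|\tilde x_i|^2+\frac2{m_i}(|\tilde v_i|^2+|y_i|^2),$$
so $x$ is bounded as well.

Write $x_i-x_j=(x_i-\sigma_{li})+(\sigma_{li}-\sigma_{ij})+(\sigma_{ij}-x_j)$. Squaring and summing with weights $c^i_{jl}$ gives
$$P:=\sum_{i,j}a_{ij}|x_i-x_j|^2\le C(|Q|^2+|\varepsilon^0|^2).$$
For $t'\in[t,t+T_0]$,
$$|x_i(t)-x_j(t)|^2\le2|x_i(t')-x_j(t')|^2+C\int_t^{t+T_0}|\dot x|^2.$$
For each edge of the connected graph in Section 2.1, average this over $t'$ with weight $a_{ij}+a_{ji}$. Summing along paths gives
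$$\Omega(t)^2:=\max_{i,j}|x_i(t)-x_j(t)|^2\le C\int_t^{t+T_0}(P+|\dot x|^2).$$
Thus $\Omega(t)\to0$ and $\int_s^\infty\Omega^2\le CR(s)^2$.

Since $\sum_iy_i=0$, we have $\sum_iv_i=0$, and therefore
$$\sum_i\dot x_i=-\mu\sum_i\nabla f_i(x_i).\tag{3.15}$$
The right side is square integrable. It is also uniformly continuous, because $x$ is bounded and $\dot x\in L^2$. Hence it tends to zero. Every cluster point of $x(t)$ is thus a consensus state at which the gradients sum to zero. This proves (i).

*Step 7: Rate.* Fix a ball about $x^*$ on which the gradients are Lipschitz. For large $t$, all states lie in it. Strong convexity, (3.15) and (3.3) then give
$$|\tilde x|\le C(|\dot x|+\Omega),\qquad|\tilde v|\le C(|\dot x|+|y|+|\tilde x|),\qquad F_i(\tilde x_i)\le C|\tilde x_i|^2.$$
Put $I(s)=\int_s^\infty M^2$. For large $s$, these bounds and (3.13) imply
$$I(s)\le C_1R(s)^2=-C_1\dot I(s)+C_1\kappa_2\gamma^{-1}e^{-\gamma(s-\bar\tau)},$$
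where $C_1$ is independent of $\gamma$, $\kappa_2$ and the solution. With $\gamma_0=1/(2C_1)$, it follows that $I(s)=O(e^{-\min\{\gamma,\gamma_0\}s})$. Since $\bar\tau\ge1$,
$$|\tilde x(s)|^2+|\tilde v(s)|^2\le\int_s^\infty(|\tilde x|^2+|\dot x|^2+|\tilde v|^2+|y|^2)\le I(s).$$
This gives the stated rate.

If $\gamma\le\gamma_0$, the integral in (3.14) is at most $I(t_k^i)=O(e^{-\gamma t_k^i})$. For $\Delta_k=t_{k+1}^i-t_k^i$, the numbers $\Delta_ke^{\gamma\Delta_k}$ are then bounded away from zero, and so are the $\Delta_k$. ∎

**Remark 3:** For fixed $\tau$, $\Gamma(m,\tau)\to0$ as $m\to\infty$. Thus (3.8) accommodates any delay bounds if $\mu$ is large enough and $\kappa_{1i}<1/(4d_i^2)$.

In contrast, the LMI in [12, Theorem 1] has no solution as printed. In the notation of that paper, evaluate the quadratic form of $-\Theta$ at $(\omega,1,-\mu\omega,0,0)^T\otimes u$, where $|u|=1$. The value is $\omega^2-\ell^2-\hbar-\beta$. It is negative, because $\omega\le\ell$ and $0<\beta<\hbar$.

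We now turn to necessity. Put
$$\tau_0(m,d)=\frac m{2d}+1-\frac1m.$$

**Theorem 2:** Let $n=1$, $f_i(x)=\omega x^2/2$, $m=\mu\omega>0$, $d>0$ and $\kappa_{1i}=0$. In each case below, Assumption 1 holds with $d_i=d$, and $x$ is unbounded for some initial state.

(a) All delays equal a constant $\tau\ge0$ with $\tau>\tau_0(m,d)$. The graph is a sufficiently long fixed directed ring with weights $d$.

(b) The delays are as in (a), and $K\ge2$ is any integer. The network is a suitable periodically switching graph that is always undirected, connected and $K$-regular, with weights $d/K$.

(c) $m\ge1$ and $\tau=6(m+d)/d^2$. The network is a suitable periodically switching digraph, with a suitable common periodic delay in $[0,\tau]$.

**Proof:** It suffices to show that $(x,v)$ is unbounded. Indeed, if $x$ is bounded, so is $\dot v=y$. Integrating $v=-\dot x-mx-y$ over unit intervals then shows that $v$ is bounded.

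In each case, we apply a real-linear map $\mathbb R^N\to\mathbb C$ to $x,\hat x,v,y$, and call the images $X,\hat X,V,Y$. They satisfy
$$\dot X=-mX-V-Y,\qquad\dot V=Y,\qquad|\hat X-X|\le N\sqrt{\kappa_2}.\tag{3.16}$$
Each map used below sends the zero-sum vectors onto $\mathbb C$, so $X(0)$ and $V(0)$ can be prescribed freely.

*An unstable mode for (a) and (b).* Let
$$G(s)=\frac{(s+1)e^{-s\tau}}{s(s+m)}.$$
Expansion at zero gives
$$\lim_{\nu\to0}\operatorname{Re}G(\mathrm i\nu)=-\frac{1-m}{m^2}-\frac\tau m<-\frac1{2d}.$$
Fix a small $\nu>0$. Since $G(\rho+\mathrm i\nu)\to0$ as $\rho\to\infty$, there is $s_0=\rho+\mathrm i\nu$ with $\rho>0$ and $\operatorname{Re}G(s_0)=-1/(2d)$. As $\varphi$ ranges over $(0,2\pi)$, the number $1/(1-e^{\mathrm i\varphi})$ covers the line with real part $1/2$. Hence, for some $\varphi$,
$$1+d(1-e^{\mathrm i\varphi})G(s_0)=0.\tag{3.17}$$

*The network in (a).* Let agent $k\in\mathbb Z_N$ use data from $k+1$. Choose $\varphi'\in(2\pi/N)\mathbb Z$, not in $\pi\mathbb Z$, with $\varphi'\to\varphi$ as $N\to\infty$. For $X=\sum_kx_ke^{-\mathrm ik\varphi'}$, we obtain
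$$Y(t)=d(1-e^{\mathrm i\varphi'})\hat X(t-\tau).$$

*The network in (b).* Take $N=2L$ agents $(\pm,k)$, $k\in\mathbb Z_L$, with $L>K$. At time $t$, join $(+,k)$ to $(-,k+l(t)+j)$ for $j=0,\dots,K-1$, where
$$l(t)=\Big\lfloor\frac{L(\varphi+2\nu(t-\tau))}{2\pi}\Big\rfloor.$$
This graph is $K$-regular and periodic in time. It is connected, because $(+,k)$ and $(+,k+1)$ share a neighbor. Put
$$\varpi=e^{2\pi\mathrm i/L},\qquad X_\pm=\sum_kx_{\pm,k}\varpi^{-k},\qquad\chi(t)=\frac1K\sum_{j=0}^{K-1}\varpi^{l(t)+j}.$$
Then $Y_+=d(\hat X_+-\chi\hat X_-)$ and $Y_-=d(\hat X_--\bar\chi\hat X_+)$, with the samples evaluated at $t-\tau$. For $X=X_++\overline{X_-}$, it follows that
$$Y(t)=d\Big(\hat X(t-\tau)-\chi(t)\overline{\hat X(t-\tau)}\Big),\qquad\big|\chi(t)-e^{\mathrm i(\varphi+2\nu(t-\tau))}\big|\le\frac{2\pi K}L.$$

*Divergence in (a) and (b).* Set $(\xi,\eta,\psi)=e^{-\mathrm i\nu t}(X,V,Y)$. Let $J$ be the identity in (a) and complex conjugation in (b). Then
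$$\begin{aligned}\dot\xi&=-(m+\mathrm i\nu)\xi-\eta-\psi,\qquad\dot\eta=-\mathrm i\nu\eta+\psi,\\ \psi(t)&=de^{-\mathrm i\nu\tau}\big(\xi(t-\tau)-e^{\mathrm i\varphi}J\xi(t-\tau)\big)+w(t),\end{aligned}\tag{3.18}$$
where $|w(t)|\le\epsilon_N|\xi(t-\tau)|+B_N$, with $\epsilon_N\to0$ and $B_N=2dN\sqrt{\kappa_2}$.

Regard (3.18) as a real linear delay system for $z=(\xi,\eta)\in\mathbb R^4$, with input $w$. Its coefficients are constant and independent of $N$. Denote its characteristic matrix by $\Delta(s)$ and its input matrix by $\mathsf B$. By (3.17), the unforced system has a solution proportional to $e^{\rho t}$, with $\xi=e^{\rho t}$. Hence $\Delta(\rho)$ has a nonzero real left null vector $q=(q_\xi,q_\eta)$. The $(\xi,\eta)$ block of $\Delta(\rho)$ is the identity, so $q_\eta\ne0$.

Choose $x(0)=0$ and $\eta(0)=Aq_\eta$, with $A>0$, and suppose that $z$ is bounded. Only $\xi$ is delayed, and its history is zero. The Laplace transforms therefore satisfy
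$$\Delta(s)\,\mathcal Lz(s)=z(0)+\mathsf B\,\mathcal Lw(s),\qquad\operatorname{Re}s>0.\tag{3.19}$$

There are finitely many characteristic roots in the right half-plane [15]. Choose $\varrho\in(0,\rho)$ so that none has real part $\varrho$, and let $\|z\|_\varrho$ be the $L^2(0,\infty)$ norm of $e^{-\varrho t}z$. On the line $\operatorname{Re}s=\varrho$, the norm of $\Delta(s)^{-1}$ is at most $C/(1+|s|)$. Plancherel's theorem and the bound on $w$ give
$$\|z\|_\varrho\le C(A+\|w\|_\varrho),\qquad\|w\|_\varrho\le\epsilon_N\|z\|_\varrho+CB_N,$$
with $C$ independent of $N$ and $A$. For large $N$, it follows that $\|w\|_\varrho\le C(\epsilon_NA+B_N)$.

Multiplying (3.19) at $s=\rho$ by $q^T$ gives
$$A|q_\eta|^2\le C|\mathcal Lw(\rho)|\le C\|w\|_\varrho\le C(\epsilon_NA+B_N).$$
This is false if first $N$ and then $A$ are taken large. This proves (a) and (b).

*Divergence in (c).* Let $N$ be a power of two and $X=\sum_kx_ke^{-2\pi\mathrm ik/N}$. Suppose that every agent $k$ uses data from $k+l$ with weight $d$, where $l$ is odd. The graph is then a directed ring, and $Y$ is $d(1-\chi)$ times the delayed value of $\hat X$, with $\chi=e^{2\pi\mathrm il/N}$. Put $W=-V/m$ and $\delta=X-W$. By (3.16),
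$$\dot W=-Y/m,\qquad\dot\delta=-m\delta-(1-1/m)Y.$$

Let $h=1/(m+d)$, so that $h\le\tau=6/(d^2h)$. Each period has three phases, with time measured from its start:

1. On $[0,h)$, the delay is $t$, and $Y=d(1-\chi_1)\hat X(0)$.
2. On $[h,h+\tau)$, the delay is $t-h$, and $Y=d(1-\chi_2)\hat X(h)$.
3. For a further time $H$, all weights vanish.

Over one period, $(W,\delta)$ is multiplied by a fixed complex $2\times2$ matrix, up to a uniformly bounded term caused by $\hat X-X$. To find the upper left entry of this matrix, omit that term and start from $(W,\delta)=(1,0)$. Take $\chi_1=\mathrm i$ for the moment. Then
$$X(h)=1-b+\mathrm ib,\qquad b=d\int_0^h\Big(\frac1m+\Big(1-\frac1m\Big)e^{-mt}\Big)dt.$$
The integrand lies between $e^{-mt}$ and $1$, and $mh<1$. Hence $(1-e^{-1})dh\le b\le dh<1$. Thus $|X(h)|\le1$ and
$$|X(h)|-\operatorname{Re}X(h)=\frac{b^2}{|X(h)|+\operatorname{Re}X(h)}\ge\frac{b^2}2.$$
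Fix $\chi_2=|X(h)|/X(h)$. Since $\tau b^2/2\ge3(1-e^{-1})^2h>h$,
$$\operatorname{Re}W(h+\tau)\ge1+\frac dm\Big(\frac{\tau b^2}2-h\Big)>1.$$

The first row of the matrix does not depend on $H$, and the second tends to zero as $H\to\infty$. For large $H$, the matrix therefore has an eigenvalue of modulus greater than one. This persists when $\chi_1,\chi_2$ are replaced by nearby values $e^{2\pi\mathrm il/N}$ with $l$ odd and $N$ large. Pairing the recursion with the corresponding left eigenvector shows that a suitably large initial state produces an unbounded solution. ∎

**Definition 3:** Let $m=\mu\omega$ and $\kappa_{1i}=0$. A bound $\tau\ge0$ is *tolerated* if (3.1)–(3.2) solves DOP (2.1) whenever Assumptions 1–3 hold with $d_i=d$, $\omega_i=\omega$ and $\tau_i=\tau$, for all $N,n,\kappa_2,\gamma$ and all initial states. The *worst-case delay margin* $\tau^*(m,d)$ is the supremum of the tolerated bounds.

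**Corollary 1:** If $m\le1$, every $\tau\ge0$ below $\tau_0(m,d)$ is tolerated, and none above it is. In particular, when $\tau_0(m,d)>0$,
$$\tau^*(m,d)=\frac m{2d}+1-\frac1m.$$
If $m>1$, then
$$\frac1{10}\cdot\frac{m+d}{d(1+d)}\le\tau^*(m,d)\le7\cdot\frac{m+d}{d(1+d)}.$$

**Proof:** For $m\le1$, the inequality $\Gamma(m,\tau)<1/(2d)$ is equivalent to $\tau<\tau_0$. Apply Theorems 1 and 2(a).

For $m>1$, we have $\tau_0\le(m+d)/d$. Theorem 2(a) and (c) therefore give
$$\tau^*\le\frac{m+d}d\min\Big\{1,\frac6d\Big\}\le\frac{7(m+d)}{d(1+d)}.$$
For the lower bound, let $\tau=(m+d)/(10d(1+d))$. If $m\le4d$, then $\Gamma\le\tau<1/(2d)$. If $m>4d$, then $\tau/m<1/(8d(1+d))$, and
$$\Gamma<\frac1{8d}+\sqrt{\frac1{16d^2}+\frac1{16d^2}}<\frac1{2d}.$$
Theorem 1 applies in both cases. ∎

**Remark 4:** General gains $u_i=-\alpha y_i-\mu\nabla f_i(x_i)-v_i$, $\dot v_i=\beta y_i$, with $\alpha,\beta>0$, reduce to (3.1) by rescaling time and $v$. This replaces $(m,d,\tau)$ by $(\alpha m/\beta,\ \alpha^2d/\beta,\ \beta\tau/\alpha)$. For $\alpha m\le\beta$, the margin is thus $\frac m{2\beta d}+\frac\alpha\beta-\frac1m$ whenever this number is positive.

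## 4. A numerical example

We evaluate the formulas for the six costs $f_i(x)=0.2(x-i)^2+i$ used in [12]. Here $\omega=0.4$ and $x^*=3.5$. The values below are calculated directly, without simulation.

Let the network satisfy Assumption 1 with $d_i=3$. For $\mu=2.5$, we have $m=1$, and (3.8) reads $\tau+\sqrt{\kappa_{1i}}<1/6$. The values $\kappa_{1i}=0.01$ and $\tau=0.04$ from [12] satisfy it. Convergence is then exponential for all link delays in $[0,0.04]$, however fast they vary.

For $\mu=100$, we have $\Gamma(40,1)=(1+\sqrt{21})/40<0.14$. Delays up to $1$ are therefore tolerated when $\sqrt{\kappa_{1i}}\le0.026$.

The gain $\mu=0.4$ from [12] gives $m=0.16$ and $\tau_0(0.16,3)<0$. By Theorem 2(b), with $\kappa_{1i}=0$, this gain can cause divergence without any delay on large switching, connected, undirected cubic graphs with unit weights.

On a directed ring, six agents already suffice. With unit weights, no delay and continuous communication, one characteristic factor is $s^2+(0.16+\lambda)s+\lambda$, where $\lambda=1-e^{\mathrm i\pi/3}$. It has the unstable root $s\approx0.017+1.269\,\mathrm i$.

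## 5. Conclusions

For continuously differentiable, strongly convex costs, the local condition (3.8) guarantees Zeno-free convergence of the event-triggered PI protocol on balanced, uniformly jointly connected digraphs with bounded time-varying delays. With $\kappa_{1i}=0$, it gives the exact worst-case delay margin for $\mu\omega\le1$, and the correct order for $\mu\omega>1$.

The margin is a worst case over all networks of a given degree, so a particular network may tolerate more. The boundary case $\tau=\tau_0$, the exact margin for $\mu\omega>1$, and the optimal dependence on $\kappa_{1i}$ are not determined here.
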